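# Sharp critical levels of FDR$_L$ for spatially correlated imaging data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A false discovery rate procedure has no asymptotic power when its control level is below a critical level $\alpha_\infty$. Zhang, Fan and Yu (2011) proved, for independent tests, that median filtering of the $p$-values does not raise this level. This paper removes the independence assumption and determines the guaranteed gain. For $t$-statistics with $\nu$ degrees of freedom, any nonsingular spatial correlation and tuning constant $1/2$, a median filter of size $k$ has a critical level at most that of unfiltered $t$-tests with $(k+1)\nu/2$ degrees of freedom. The bound is best possible. Measured by the largest ratio of power to size, the mean filter guarantees $k\nu$ degrees of freedom, and no filter guarantees more. For general dependent noise, we give necessary and sufficient conditions for the conclusions of Zhang, Fan and Yu. The conditions hold for every Gaussian copula, but can fail for noise with a finite range of dependence.

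*Key words and phrases.* Criticality, false discovery rate, median filtering, spatial dependence, $t$-field.

## 1. Introduction

In brain imaging and related applications, a test statistic is computed at each of many grid points, and significant sites are selected with control of the false discovery rate (FDR) [Benjamini and Hochberg (1995), Storey, Taylor and Siegmund (2004)]. The statistic is often a $t$-ratio [Worsley (1994)], whose likelihood ratio is bounded. There is then a positive level below which the FDR procedure finds almost nothing. This was discovered by Chi (2007a) and studied further by Neuvial (2013). Chi (2007b) worked out how many observations per site are needed to lower that level by a given amount.

When signals are clustered, one can use neighboring sites instead of new observations. Zhang, Fan and Yu (2011), hereafter ZFY, called the loss of power the *lack of identification phenomenon* (LIP). Their FDR$_L$ procedure replaces each $p$-value by a local median, and their Theorems 4.4 and 4.5 describe its effect on the LIP. Zhang (2014) showed that a local mean is more effective still. Both analyses assume independent $p$-values, although imaging noise is usually correlated. ZFY remark, without proof, that the assumption can be relaxed.

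Later work has concentrated on new procedures with FDR guarantees; see Cai, Sun and Xia (2022), Deng, He and Zhang (2022), Zhao and Sun (2023) and Nguyen and Fithian (2025). For a single hypothesis, van de Wiel, Berkhof and van Wieringen (2009) showed that a median of $p$-values is conservative under a Gaussian dependence model. We know of no earlier bound on the critical level of a median or mean filter under dependence.

Our results fall into three parts.

- Theorem 4.1 finds the exact worst-case critical level of FDR$_L$ for correlated $t$-statistics. One might expect the gain to vanish as the correlations approach one. In fact, the degrees of freedom are in effect always multiplied by at least $(k+1)/2$.
- Theorem 4.2 compares all filters of a given size and shows that the mean has the best guarantee.
- Theorem 4.3 decides when each conclusion of ZFY survives dependence. Corollary 2 extends all of them to arbitrary Gaussian copulas.

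Section 2 reviews the known results, and Section 3 introduces the models. Section 4 contains the theorems and examples, and Section 5 discusses their limits. Technical conditions and proofs are in the Appendix.

## 2. FDR$_L$ and its critical level

### 2.1. The two procedures

Let $\mathcal V\subset\mathbb Z^d$ consist of $n$ sites, divided into a null set $\mathcal V_0$ and a signal set $\mathcal V_1$ with limiting proportions $\pi_0$ and $\pi_1$. The statistic $T(v)$ has distribution function $F_j$ on $\mathcal V_j$, and $p(v)=1-F_0(T(v))$. On $\mathcal V_1$, the $p$-value has a continuous distribution function $G_1$ with $G_1(0)=0$.

Fix a window $N\subset\mathbb Z^d$ that contains $0$ and has odd size $k\ge3$. Put
$$a=(k+1)/2,\qquad p^*(v)=\operatorname{median}\{p(v+u):u\in N\}.$$
Given a tuning constant $\lambda\in(0,1)$ and an estimate $\widehat G^*$ of the null distribution of $p^*$, let
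$$\widehat{\mathrm{FDR}}_L(t)=\frac{\#\{p^*>\lambda\}\,\widehat G^*(t)}{(\#\{p^*\le t\}\vee1)\{1-\widehat G^*(\lambda)\}}.$$
The FDR$_L$ procedure rejects at $v$ when $p^*(v)\le\sup\{t:\widehat{\mathrm{FDR}}_L(t)\le\alpha\}$. The conventional FDR procedure is the case $p^*=p$, $\widehat G^*(t)=t$. Method I of ZFY estimates the null distribution by reflection. When no $p^*$ equals $1/2$, it takes
$$\widehat G^*(t)=\frac{\#\{p^*\ge1-t\}}{2\#\{p^*>1/2\}}\ \ (t\le\tfrac12),\qquad \widehat G^*(t)=1-\frac{\#\{p^*>t\}}{2\#\{p^*>1/2\}}\ \ (t>\tfrac12).$$

Let $G_j^*$ be the limiting empirical distribution function of $p^*$ on $\mathcal V_j$, and set
$$r=\frac{1-G_1(\lambda)}{1-\lambda},\qquad r^*=\frac{1-G_1^*(\lambda)}{1-G_0^*(\lambda)}.$$
When $\widehat G^*$ is consistent for $G_0^*$, the two estimates have limits
$$\widehat{\mathrm{FDR}}{}^\infty(t)=\frac{\pi_0+\pi_1r}{\pi_0+\pi_1G_1(t)/t},\qquad \widehat{\mathrm{FDR}}{}_L^\infty(t)=\frac{\pi_0+\pi_1r^*}{\pi_0+\pi_1G_1^*(t)/G_0^*(t)}.\tag{2.1}$$
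ZFY measure the LIP by the infima of these functions over $0<t\le1$:
$$\alpha_\infty^{\mathrm{FDR}}=\frac{\pi_0+\pi_1r}{\pi_0+\pi_1M},\qquad \alpha_\infty^{\mathrm{FDR}_L}=\frac{\pi_0+\pi_1r^*}{\pi_0+\pi_1M^*},\tag{2.2}$$
where $M=\sup_tG_1(t)/t$ and $M^*=\sup_tG_1^*(t)/G_0^*(t)$.

### 2.2. Known results for independent tests

Consider the following statements.

**(Z1)** If $G_1(t)/t\to\infty$ as $t\to0$, then $\alpha_\infty^{\mathrm{FDR}_L}=0$.

**(Z2)** If $M<\infty$, then $\alpha_\infty^{\mathrm{FDR}_L}>0$.

**(Z3)** If $G_1(t)-t$ is nonincreasing on $[1/2,1]$ and $G_1(\lambda)\ge1/2$, then $\alpha_\infty^{\mathrm{FDR}_L}\le\alpha_\infty^{\mathrm{FDR}}$.

For independent tests and a negligible proportion of boundary sites, (Z1) and (Z2) are Theorem 4.4 of ZFY, and (Z3) is their Theorem 4.5. They state the hypotheses through the densities of $F_0$ and $F_1$, and they also require $\lambda\le1/2$ in (Z3).

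## 3. Models for correlated imaging data

We keep the assumption on boundary sites. We also assume that the noise seen through a randomly placed window has a limiting law, which is the same on $\mathcal V_0$ and $\mathcal V_1$. Condition A in Appendix A states this formally.

### 3.1. Studentized statistics: Model T

Let $Z_0,\dots,Z_\nu$, $\nu\ge1$, be independent copies of a centered Gaussian field with unit variances. Set
$$T(v)=\frac{\sqrt\nu\,\{\mu(v)+Z_0(v)\}}{|R_v|},\qquad R_v=(Z_1(v),\dots,Z_\nu(v)),$$
where $\mu=0$ on $\mathcal V_0$ and $\mu=C>0$ on $\mathcal V_1$. This is the canonical form of sitewise $t$-tests in a linear model for independent Gaussian images.

In the limiting window law, a $k\times k$ correlation matrix $\Sigma=(\rho_{vw})$ is drawn from a law $\Pi$, and the $Z_i$ are then independent $\mathrm N(0,\Sigma)$ vectors. We assume only that $\Pi$ is supported on a compact set of nonsingular correlation matrices. For a stationary field, $\Pi$ is a point mass.

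Write $P_c$ for the window law with $\mu\equiv c$, and put $\beta_c(t)=P_c(p^*\le t)$. Then $G_0^*=\beta_0$ and $G_1^*=\beta_C$. Let $L$ be any constant such that
$$\sum_{w\in N}(\rho_{vw})_+\le L\quad\text{for all }v\in N,\ \Pi\text{-almost surely}.\tag{3.1}$$

### 3.2. General noise: Model U

Let $\{U(v)\}$ be uniform variables with any dependence. Set $p(v)=U(v)$ on $\mathcal V_0$ and $p(v)=G_1^{-1}(U(v))$ on $\mathcal V_1$. This includes independent tests. It also includes $T=\mu+\varepsilon$ with dependent errors that share a continuous, strictly increasing distribution function.

Let the copula $Q$ be the limiting window law of $U$, and let $H$ be the distribution function of the median under $Q$. Then $H$ is continuous, and
$$G_0^*=H,\qquad G_1^*=H\circ G_1.$$
We assume $0<H<1$ on $(0,1)$, so that (2.1) is defined.

## 4. Properties of the FDR$_L$ procedure under dependence

### 4.1. A sharp bound for $t$-statistics

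Let $\xi$ be standard normal, and let $\chi_m$ be a chi variable with $m$ degrees of freedom. For integers $m\ge0$, with $y_+^0=\mathrm I(y>0)$, define
$$M_m(c)=\frac{E(\xi+c)_+^m}{E\xi_+^m}=e^{-c^2/2}Ee^{c\chi_{m+1}},\qquad \alpha_*(m)=\frac{\pi_0+2\pi_1\Phi(-C)}{\pi_0+\pi_1M_m(C)}.\tag{4.1}$$
The second formula for $M_m$ shows that $\alpha_*(m)$ is strictly decreasing in $m$.

In Model T, $G_1$ is concave and $M=M_\nu(C)$ [Chi (2007b), (2.2)–(2.3)]. Hence $\alpha_\infty^{\mathrm{FDR}}=\alpha_*(\nu)$ when $\lambda=1/2$.

**Theorem 4.1.** *Assume Model T and Condition A.*

*I. For every $\lambda$, we have $r^*\le1$ and*
$$\max\bigl\{M_{a\nu}(C),\ M_{\nu-1}(C/\sqrt L)^a\bigr\}\le M^*<\infty.$$

*II. If $\lambda=1/2$, then*
$$\alpha_\infty^{\mathrm{FDR}_L}\ \le\ \alpha_*\!\Bigl(\frac{k+1}2\,\nu\Bigr)\ <\ \alpha_*(\nu)=\alpha_\infty^{\mathrm{FDR}}.\tag{4.2}$$

*III. The first inequality in (4.2) is best possible. For every $k,\nu,C$ and $\pi_0$, there are block-dependent fields for which its two sides are arbitrarily close.*

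*IV. We have $\alpha_\infty^{\mathrm{FDR}_L}<\alpha_\infty^{\mathrm{FDR}}$ for every $\lambda\in(0,1/2]$, provided that*
$$\sqrt{a\nu+1/8}-\sqrt{\nu+9/8}\ge1.03.\tag{4.3}$$

Condition (4.3) holds if $k\ge3$ and $\nu\ge9$, if $k\ge5$ and $\nu\ge4$, or if $k\ge7$ and $\nu\ge2$.

For a stationary field with summable correlations, $L$ can be chosen independently of the window. Part I then shows that $\alpha_\infty^{\mathrm{FDR}_L}$ decreases exponentially in $k$.

Definition (2.2) presumes a consistent estimate of $G_0^*$. The next result shows that the guarantee (4.2) holds for a fully data-driven procedure, with no knowledge of the correlation.

**Corollary 1.** *Assume Model T and Condition A, and let $\lambda=1/2$. If $\alpha>\alpha_*(a\nu)$, then almost surely the FDR$_L$ procedure with Method I rejects a proportion of $\mathcal V_1$ with positive lower limit, and its false discovery proportion has upper limit at most $\alpha$. If $\alpha<\alpha_*(\nu)$, the FDR procedure almost surely makes $o(n)$ rejections.*

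### 4.2. Choice of the filter

For a measurable function $f:[0,1]^k\to[0,1]$ of the $p$-values in the window, define
$$M^*(f)=\sup_t\frac{P_C(f\le t)}{P_0(f\le t)},$$
where the supremum is over thresholds with a positive denominator. This quantity governs the denominator in (2.2).

**Theorem 4.2.** *Assume Model T.*

*I. For every $\Pi$, the arithmetic mean satisfies $M^*(\mathrm{mean})\ge M_{k\nu}(C)$.*

*II. Suppose that $\Pi$ is a point mass at $\Sigma$, and that $\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. Then $M^*(f)\le M^*(\mathrm{mean})$ for every $f$.*

*III. We have*
$$\max_f\ \inf_\Pi M^*(f)=M_{k\nu}(C),\qquad \inf_\Pi M^*(\mathrm{median})=M_{a\nu}(C).$$

### 4.3. Exact conditions for general noise

**Theorem 4.3.** *Assume Model U and Condition A.*

*I. Let $\eta=\limsup_{t\to0}\log H(t)/\log t$ and $g=\liminf_{t\to0}G_1(t)/t$. Then $\eta\ge1$, and $M^*\ge g^\eta$ whenever $g>1$. In particular, (Z1) holds for every dependence structure.*

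*II. Statement (Z2) holds for all $G_1$ if and only if $\sup_{0<t\le1/2}H(2t)/H(t)<\infty$.*

*III. Suppose that $H(1-t)=1-H(t)$. Statement (Z3) holds for all $G_1$ and $\lambda$ if and only if $H(t)/t$ is nondecreasing on $(0,1/2]$.*

**Corollary 2.** *Assume Model U and Condition A. Let $Q$ be a Gaussian copula with an arbitrary, possibly singular, correlation matrix, or any mixture of such copulas.*

*I. Statements (Z1), (Z2) and (Z3) all hold. With $L$ as in (3.1), we also have $\eta\ge a/L$.*

*II. Suppose that $F_0=\mathrm N(0,1)$, $F_1=\mathrm N(C,1)$ with $C>0$, and $G_1(\lambda)\ge1/2$. For any $\alpha\in(0,1)$, let $t_\alpha$ and $t_\alpha^L$ be the largest points at which the two functions in (2.1) are at most $\alpha$. Then the corresponding sensitivities satisfy $G_1^*(t_\alpha^L)\ge G_1(t_\alpha)$.*

Theorems 4.4 and 4.5 of ZFY correspond to the identity correlation matrix in part I.

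### 4.4. Illustrative examples

Table 1 evaluates (4.2). With five images and $C=2$, the FDR procedure has no asymptotic power at level $0.05$. A window of three sites restores positive power under any nonsingular correlation.

**Table 1.** *Critical level of FDR and worst-case critical level of FDR$_L$, for $\nu=4$, $\pi_1=0.16$ and $\lambda=1/2$.*

| $C$ | FDR | $k=3$ | $k=5$ | $k=7$ |
|---|---|---|---|---|
| 1 | 0.471 | 0.282 | 0.173 | 0.110 |
| 2 | 0.156 | 0.037 | 0.011 | 0.004 |

The next two examples show that a finite range of dependence is not enough for (Z2) or (Z3).

**Example 1 (isolated spikes).** Give the sites independent uniform marks, and call $v$ a peak if its mark is the largest in $v+(N-N)$. Given the marks, draw the errors independently, from the standard Laplace law at peaks and from $\mathrm N(0,1)$ elsewhere. Let $T=\mu+\varepsilon$ with $\mu\in\{0,C\}$. Then $G_1(t)/t\to e^C$, so $M<\infty$.

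A window contains at most one peak. Hence $H(t)\le k\Phi(-x_t)$, where $x_t=F_0^{-1}(1-t)\sim\log(1/t)$. Thus $\eta=\infty$, and Theorem 4.3 gives $\alpha_\infty^{\mathrm{FDR}_L}=0<\alpha_\infty^{\mathrm{FDR}}$. So (Z2) fails.

**Example 2 (clustered extremes).** Let $d=1$, let $\mathcal V_0$ and $\mathcal V_1$ be intervals, and divide the line into independent blocks of length $\ell$. With probability $1/2$, all $U(v)$ in a block equal one variable, uniform on $[0,1/4]\cup[3/4,1]$. Otherwise they are independent and uniform on $(1/4,3/4)$.

Then $H$ is symmetric. As $\ell\to\infty$,
$$H(1/4)\to1/4,\qquad H(3/8)\to\tfrac14+\tfrac12P\{\mathrm{Beta}(a,a)\le1/4\}<3/8.$$
For large $\ell$, therefore, $H(t)/t$ is not nondecreasing. By Theorem 4.3, the filter strictly raises the critical level for some alternative that satisfies the hypotheses of (Z3).

## 5. Discussion

The source of (4.2) is the variance estimate. A very large $t$-statistic requires all $\nu$ residuals at a site to be near zero. A very large median requires this at $a$ sites, and under a nonsingular correlation these are $a\nu$ distinct constraints.

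Several limitations remain.

- The critical level is a limit as $n\to\infty$. Under nearly singular correlation, the gain may appear only at very small thresholds, so the sensitivity in Corollary 1 may be small.
- We retain the assumption of negligible boundaries. In the simulations of Tansey et al. (2018), FDR$_L$ exceeds its nominal level when signal regions contain null sites.
- Two-sided tests are not treated.
- In Model T with $\lambda<1/2$, we have not proved $\alpha_\infty^{\mathrm{FDR}_L}\le\alpha_\infty^{\mathrm{FDR}}$ for the finitely many pairs $(k,\nu)$ that violate (4.3). Part I of Theorem 4.1 still applies to them.

## Appendix A: Conditions and lemmas

**Condition A.**

- **A0.** The window $N$ does not depend on $n$.
- **A1.** $\#\mathcal V_0/n\to\pi_0\in(0,1)$.
- **A2.** For all but $o(n)$ sites $v$, the set $v+N$ lies within $\mathcal V_0$ or within $\mathcal V_1$.
- **A3.** For $j=0,1$, the empirical distribution over $v\in\mathcal V_j$ of the noise on $v+N$ converges weakly, almost surely, to the window law of Section 3.

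Here the noise is $(Z_0,\dots,Z_\nu)$ or $U$. Condition A3 holds, for example, for stationary noise with a finite range of dependence, by Hoeffding's inequality on sublattices and the Borel–Cantelli lemma. Since $G_0^*$ and $G_1^*$ are continuous, the empirical distribution functions converge to them uniformly.

The first lemma is the main step. Its first part combines the Gaussian differentiation identity behind the inequality of Slepian (1962) with a Sturm comparison.

**Lemma 1.** *Let $Z\sim\mathrm N(0,\Sigma)$, where $\Sigma$ is a nonsingular $j\times j$ correlation matrix. For an integer $\nu\ge1$, put*
$$J_\Sigma(c)=E\prod_{v=1}^j(Z_v+c)_+^\nu,\qquad q_m(c)=\sqrt{m+c^2/4}-c/2.$$

*I. The function $J_\Sigma/M_{j\nu}$ is nondecreasing on $\mathbb R$.*

*II. If all row sums of $\Sigma$ are at most $L$, then $(\log J_\Sigma)'(c)\ge jL^{-1/2}q_\nu(c/\sqrt L)$.*

*III. For every integer $m\ge1$, $(\log M_{m-1})'\le q_m\le(\log M_m)'$.*

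*Proof.* Write $J=J_\Sigma$, $F(y)=\prod_v(y_v)_+^\nu$ and $J_m(c)=E(\xi+c)_+^m$.

*Part I.* Let $m=j\nu$ and $u_s(y)=EF(y+\sqrt sZ)$. This function is smooth for $s>0$, and
$$2\partial_su_s=\sum_{v,w}\rho_{vw}\partial_v\partial_wu_s,\qquad u_s(y)=s^{m/2}u_1(y/\sqrt s).$$
Differentiating the second identity at $s=1$ and $y=c\mathbf 1$ gives
$$mJ-cJ'=\sum_{v,w}\rho_{vw}\partial_v\partial_wu_1(c\mathbf 1).$$
Also $J''=\sum_{v,w}\partial_v\partial_wu_1(c\mathbf 1)$. The diagonal terms cancel on subtraction, so
$$J''+cJ'-mJ=\sum_{v\ne w}(1-\rho_{vw})\,\partial_v\partial_wu_1(c\mathbf 1).\tag{A.1}$$
With $Y=Z+c\mathbf 1$ and $v\ne w$,
$$\partial_v\partial_wu_1(c\mathbf 1)=\nu^2E\Bigl[(Y_v)_+^{\nu-1}(Y_w)_+^{\nu-1}\prod_{i\ne v,w}(Y_i)_+^\nu\Bigr]\ge0.$$
Thus (A.1) is nonnegative. In dimension one with exponent $m$, the same identity reads $J_m''+cJ_m'=mJ_m$.

It follows that $W=e^{c^2/2}(J'J_m-JJ_m')$ satisfies
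$$W'=e^{c^2/2}J_m\,(J''+cJ'-mJ)\ge0.$$
For $c<0$,
$$J_m'(c)=me^{-c^2/2}\int_0^\infty y^{m-1}e^{cy}\phi(y)\,dy\le e^{-c^2/2}J_m'(0).$$
Since $J'\ge0$, this gives $W(c)\ge-J(c)J_m'(0)$, and the right side tends to $0$ as $c\to-\infty$. Hence $W\ge0$ everywhere, which proves part I.

*Part II.* Let $\widetilde E$ be expectation under the law tilted by $F(Y)$, and put $b_v=E\,\partial_vF(Y)/J(c)=\nu\widetilde E(1/Y_v)$. Let $\bar b>0$ be the average of the $b_v$, so that $(\log J)'=j\bar b$.

Gaussian integration by parts gives $\widetilde EY_w=c+\sum_v\rho_{wv}b_v$. The average of the $\widetilde EY_w$ is therefore at most $c+L\bar b$. By Jensen's inequality, the same average is at least $\nu/\bar b$. Thus $L\bar b^2+c\bar b\ge\nu$, which is the claim.

*Part III.* The second inequality is part II with $j=L=1$. For the first, use $J_m'=mJ_{m-1}$ and $J_m=cJ_{m-1}+J_{m-1}'$ to obtain
$$c+(\log M_{m-1})'=\frac m{(\log M_m)'}\le\frac m{q_m}=c+q_m.\qquad\square$$

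**Lemma 2.** *In Model T, for nonempty $S\subseteq N$, let*
$$K_S(c)=\int\det(2\pi\Sigma_S)^{-\nu/2}J_{\Sigma_S}(c)\,\Pi(d\Sigma).$$
*Let $E_x\subseteq(x,\infty)^S$ be Borel sets. Let $D_x$ be the set of $z\in(\mathbb R^\nu)^S$ with $(\sqrt\nu/|z_v|)_{v\in S}\in E_x$. Then, as $x\to\infty$,*
$$P_c\{(T(v))_{v\in S}\in E_x\}=\{K_S(c)+o(1)\}\operatorname{vol}(D_x).\tag{A.2}$$
*Consequently, for every real $c$,*
$$\lim_{t\to0}\frac{\beta_c(t)}{\beta_0(t)}=\frac{\sum_{\#S=a}K_S(c)}{\sum_{\#S=a}K_S(0)}.\tag{A.3}$$

*Proof.* Condition on $\Sigma$ and on $Y_v=Z_0(v)+c$. For $x>0$, the event requires $Y_v>0$ on $S$. Let $\phi_S$ be the Gaussian density of $(R_v)_{v\in S}$ given $\Sigma$. The substitution $R_v=Y_vz_v$ turns the probability in (A.2) into
$$\int_{D_x}E\Bigl[\phi_S\bigl((Y_vz_v)_{v\in S}\bigr)\prod_{v\in S}(Y_v)_+^\nu\Bigr]dz.$$
By dominated convergence, the integrand is continuous at $z=0$, where it equals $K_S(c)\in(0,\infty)$. The sets $D_x$ shrink to $0$, which proves (A.2).

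Taking $E_x=(x,\infty)^S$ gives a probability asymptotic to $K_S(c)(\omega x^{-\nu})^{\#S}$, where $\omega$ depends only on $\nu$. The event that the median statistic exceeds $x$ is the union of these events over $\#S=a$. Their pairwise intersections involve at least $a+1$ sites, so they have probability $O(x^{-(a+1)\nu})$. Bonferroni's inequalities give (A.3). $\square$

The third lemma strengthens the conservativeness result of van de Wiel, Berkhof and van Wieringen (2009). It uses the Gaussian and spherical isoperimetric inequalities [Ledoux (2001), Section 2.1] in the following form.

Let $\zeta$ be a standard Gaussian vector, with Euclidean distance and $\Lambda=\Phi$. Alternatively, let $\zeta$ be uniform on the sphere $S^\nu$, with geodesic distance and with $\Lambda$ the distribution function whose density is proportional to $\cos^{\nu-1}y$ on $(-\pi/2,\pi/2)$. In either case, if a closed set has probability $\Lambda(z)>0$, then its closed $h$-neighborhood has probability at least $\Lambda(z+h)$.

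**Lemma 3.** *Let $H$ be the distribution function of the median of the one-sided $p$-values of either $k$ jointly Gaussian $\mathrm N(0,1)$ statistics or the $k$ null statistics of Model T. Then $H(1-t)=1-H(t)$, and $H(t)/t$ is nondecreasing on $(0,1/2]$. In particular, $H(t)\le t$ there. The same holds for mixtures.*

*Proof.* The conclusions are preserved under mixing, so we may condition freely. In the Gaussian case, the statistics are $Y_v=\langle u_v,\zeta\rangle$ for unit vectors $u_v$.

In Model T, the joint law of the vectors $X_v=(Z_0(v),R_v)$ is invariant under a common rotation. Put $u_v=X_v/|X_v|$, and take an independent $\zeta$ uniform on $S^\nu$. The statistics then have the joint law of $\sqrt\nu\tan Y_v$, where $Y_v=\arcsin\langle u_v,\zeta\rangle$. Condition on the $u_v$.

In both cases, each $Y_v$ is an odd, 1-Lipschitz function of $\zeta$ with distribution function $\Lambda$, and the $p$-values are $\Lambda(-Y_v)$. The median $Y$ of the $Y_v$ is also odd and 1-Lipschitz, and it has no atoms. Its distribution function $F_Y=H\circ\Lambda$ is therefore symmetric. By isoperimetry,
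$$F_Y(y)=\Lambda(z)>0\quad\Longrightarrow\quad F_Y(y+h)\ge\Lambda(z+h)\ \text{ for all }h\ge0.\tag{A.4}$$
For $y\le0$, taking $h=-y$ shows that $z\le y$. Since $\Lambda$ is log-concave,
$$\frac{F_Y(y+h)}{F_Y(y)}\ge\frac{\Lambda(z+h)}{\Lambda(z)}\ge\frac{\Lambda(y+h)}{\Lambda(y)}.$$
This is the required monotonicity. Points with $F_Y(y)=0$ need no argument. $\square$

## Appendix B: Proofs of Theorems 4.1 and 4.2

### B.1. Proof of Theorem 4.1

*Part I.* Each statistic increases with $c$, so $r^*\le1$. The ratio $\beta_C/\beta_0$ is continuous on $(0,1]$ and has the finite limit (A.3) at zero. Hence $M^*<\infty$.

For $\#S=a$, part I of Lemma 1 gives $J_{\Sigma_S}(C)/J_{\Sigma_S}(0)\ge M_{a\nu}(C)$. Parts II and III of that lemma give
$$\log\frac{J_{\Sigma_S}(C)}{J_{\Sigma_S}(0)}\ge a\int_0^{C/\sqrt L}q_\nu(c)\,dc\ge a\log M_{\nu-1}(C/\sqrt L).$$
Both bounds pass to the ratio in (A.3), and hence to $M^*$.

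*Part II.* The sign of $T(v)$ is that of $Z_0(v)+c$. Thus $\beta_0(1/2)=1/2$, and the Gaussian case of Lemma 3 gives
$$r^*=2P\{\operatorname{median}_{v\in N}Z_0(v)<-C\}\le2\Phi(-C).\tag{B.1}$$
Now apply part I and (2.2).

*Part III.* Take $d=1$ and $N=\{1-a,\dots,a-1\}$, and let $\mathcal V_0$ and $\mathcal V_1$ be intervals. Divide the line into blocks of length $a$. For $0<\epsilon\le1/2$, put
$$Z_i(v)=\sqrt{1-\epsilon^2}\,\xi_i(\text{block of }v)+\epsilon\,\xi_i'(v),$$
where all variables on the right are independent and standard normal. Condition A holds, with $\Pi$ a finite mixture of nonsingular matrices.

Each window contains exactly one complete block $B$. Every other $a$-subset of the window meets at least two blocks. Since $B$ is a majority, the median lies between the smallest and largest statistics in $B$. As $\epsilon\to0$, the median therefore converges in law to a single $t$-statistic, and $r^*\to2\Phi(-C)$.

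It remains to prove that $\limsup_{\epsilon\to0}M^*\le M_{a\nu}(C)$. Take any sequence $(\epsilon,x)$ with $\epsilon\to0$, and consider
$$\frac{P_C(\operatorname{median}T>x)}{P_0(\operatorname{median}T>x)}.\tag{B.2}$$
Passing to a subsequence, we may suppose that $x$ has a limit in $[-\infty,\infty]$. If the limit is not $+\infty$, then (B.2) has a limit at most $M=M_\nu(C)$. Suppose from now on that $x\to\infty$.

*Step 1: only the complete block matters.* Let $\mathcal E_S$ be the event that $T(v)>x$ for all $v\in S$, and put $h=\min\{1,(\epsilon x)^{-\nu}\}$. Below, $\kappa$ denotes positive constants that depend only on $k$, $\nu$ and $C$.

Let $S=\{1,\dots,j\}$ lie within one block, and put $\Delta_v=(R_v-R_1)/\epsilon$. The centered Gaussian vector $(R_1,\Delta_2,\dots,\Delta_j)$ is independent of $Z_0$. The eigenvalues of its covariance matrix are bounded away from $0$ and $\infty$, uniformly in $\epsilon$.

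Under $P_C$, the event $\mathcal E_S$ forces $|R_1|<y/x$ and $|\Delta_v|<2y/(\epsilon x)$, where $y=\sqrt\nu\max_{v\in S}(Z_0(v)+C)_+$. Use all these constraints if $\epsilon x>1$, and only the first otherwise. This gives
$$P_C(\mathcal E_S)\le\kappa x^{-\nu}h^{j-1}.$$
Under $P_0$, the event $\mathcal E_B$ occurs whenever $\min_BZ_0\ge1$, $|R_1|<1/(2x)$ and all $|\Delta_v|<1/(2\epsilon x)$. Hence
$$P_0(\mathcal E_B)\ge\kappa^{-1}x^{-\nu}h^{a-1}.$$
If an $a$-subset $S$ meets $b\ge2$ blocks, independence of the blocks now yields
$$\frac{P_C(\mathcal E_S)}{P_0(\mathcal E_B)}\le\kappa\,(x^{-\nu}/h)^{b-1}=\kappa\max(1/x,\epsilon)^{\nu(b-1)}\to0.$$
The probabilities of $\mathcal E_B$ do not depend on the position of the window. So (B.2) is at most $P_C(\mathcal E_B)/P_0(\mathcal E_B)+o(1)$.

*Step 2: the complete block.* Put $m=a\nu$ and
$$\psi_{\epsilon,x}(y)=\frac{P(\max_B|R_v|<\sqrt\nu\,y/x)}{P(\max_B|R_v|<\sqrt\nu/x)}.$$
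This function is nondecreasing, vanishes for $y\le0$, and equals $1$ at $y=1$. A centered Gaussian density on $\mathbb R^m$ decreases along rays, so $\psi_{\epsilon,x}(y)/y^m$ is nonincreasing for $y>0$.

Therefore $\psi_{\epsilon,x}(y)\le\max(1,y)^m$, and $\log\psi_{\epsilon,x}$ is $m$-Lipschitz in $\log y$. Along a subsequence, $\psi_{\epsilon,x}$ converges locally uniformly on $(0,\infty)$ to a function $\psi$ with the same properties. By dominated convergence,
$$\frac{P_C(\mathcal E_B)}{P_0(\mathcal E_B)}\le\frac{E\psi_{\epsilon,x}(\max_BZ_0+C)}{E\psi_{\epsilon,x}(\min_BZ_0)}\longrightarrow\frac{E\psi(\xi+C)}{E\psi(\xi)}=e^{-C^2/2}\,\frac{E[\chi^{-m}\psi(\chi)e^{C\chi}]}{E[\chi^{-m}\psi(\chi)]},$$
where $\chi=\chi_{m+1}$. A nonincreasing and an increasing function of $\chi$ have nonpositive covariance. The limit is thus at most $e^{-C^2/2}Ee^{C\chi}=M_m(C)$. Together with part II, this shows that $\alpha_\infty^{\mathrm{FDR}_L}\to\alpha_*(a\nu)$.

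*Part IV.* The event $p^*>\lambda$ requires at least $a$ of the $p$-values to exceed $\lambda$. By Markov's inequality, $1-\beta_C(\lambda)\le2\{1-G_1(\lambda)\}$. Lemma 3 gives $\beta_0(\lambda)\le\lambda$, so $r^*\le\min(1,2r)$. Concavity of $G_1$ makes $r$ nonincreasing in $\lambda$, so $r\ge2\Phi(-C)$. Hence
$$r^*\le\theta r,\qquad\theta=\min\Bigl\{2,\frac1{2\Phi(-C)}\Bigr\}\ge1.$$

Let $c_0=\Phi^{-1}(3/4)=0.6744\ldots$. The function $-\log\{2\Phi(-c)\}$ is convex, with values $0$ at $0$ and $\log2$ at $c_0$. Since $(\log2)/c_0<1.03$, we get $\log\theta<1.03\min(C,c_0)$.

By part III of Lemma 1,
$$\Bigl(\log\frac{M_{a\nu}}{M_\nu}\Bigr)'(c)\ge\sqrt{a\nu+c^2/4}-\sqrt{\nu+1+c^2/4}.$$
The right side is nonnegative and nonincreasing for $c\ge0$. Since $c_0^2/4<1/8$, condition (4.3) makes it at least $1.03$ on $[0,c_0]$. Thus $M^*\ge M_{a\nu}(C)>\theta M$. Finally, because $r\le M$,
$$\alpha_\infty^{\mathrm{FDR}_L}<\frac{\pi_0+\pi_1\theta r}{\pi_0+\pi_1\theta M}\le\alpha_\infty^{\mathrm{FDR}}.\qquad\square$$

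### B.2. Proof of Corollary 1

With Method I and $\lambda=1/2$, the estimate $\widehat{\mathrm{FDR}}_L(t)$ has denominator $\#\{p^*\le t\}\vee1$. Its numerator is $\#\{p^*\ge1-t\}$ for $t\le1/2$, and $\#\{p^*>1/2\}+\#\{1/2<p^*\le t\}$ for $t>1/2$. Almost surely, the estimate converges to a continuous function $e(t)$, uniformly on each interval $[\delta,1]$ with $\delta>0$.

Changing the sign of $Z_0$ gives $P_c(p^*\ge1-t)=\beta_{-c}(t)$. Thus, for $t\le1/2$,
$$e(t)=\frac{\pi_0\beta_0(t)+\pi_1\beta_{-C}(t)}{\pi_0\beta_0(t)+\pi_1\beta_C(t)}.$$
Apply (A.3) and part I of Lemma 1 at $c=C$ and $c=-C$. By (4.1), $M_{a\nu}(-C)\le M_0(-C)=2\Phi(-C)$. Therefore
$$e(0+)\le\frac{\pi_0+\pi_1M_{a\nu}(-C)}{\pi_0+\pi_1M_{a\nu}(C)}\le\alpha_*(a\nu)<\alpha.$$
Choose $t_0>0$ with $e(t_0)<\alpha$. The data-driven threshold $\hat t$ is eventually at least $t_0$, so the sensitivity has lower limit at least $\beta_C(t_0)>0$.

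By the symmetry of $\beta_0$, the null sites alone contribute $n\pi_0\beta_0(t)+o(n)$ to the numerator, uniformly in $t$. This is also the number of false rejections at $t$. The false discovery proportion is therefore at most $e(\hat t)+o(1)$. Uniform convergence and continuity give $e(\hat t)\le\alpha+o(1)$.

If $\alpha<\alpha_*(\nu)$, the conventional estimate eventually exceeds $\alpha$ on each $[\delta,1]$. Its threshold then tends to zero, and it makes $o(n)$ rejections. $\square$

### B.3. Proof of Theorem 4.2

*Part I.* If the mean is at most $t$, then every $p$-value is at most $kt$. Apply (A.2) with $S=N$, and then Lemma 1:
$$\lim_{t\to0}\frac{P_C(\mathrm{mean}\le t)}{P_0(\mathrm{mean}\le t)}=\frac{K_N(C)}{K_N(0)}\ge M_{k\nu}(C).\tag{B.3}$$

*Part II.* Put $\Omega=\Sigma^{-1}$. Write the data vector $(Z_0(v)+c,R_v)$ as $s_ve_v$, with $s_v>0$ and $|e_v|=1$. The $p$-values depend only on the directions $e=(e_v)$. Since $\Omega\mathbf 1\ge0$,
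$$\frac{dP_C}{dP_0}\le\ell(s):=\exp\bigl(C\,\mathbf 1^T\Omega s-\tfrac12C^2\,\mathbf 1^T\Omega\mathbf 1\bigr).$$
Under $P_0$, the conditional density of $s$ given $e$ is proportional to $\gamma(s)\tau(s)$, where
$$\gamma(s)=e^{-s^T\Omega s/2}\prod_vs_v^\nu,\qquad\tau(s)=\exp\Bigl\{\tfrac12\sum_{v\ne w}\Omega_{vw}(1-\langle e_v,e_w\rangle)s_vs_w\Bigr\}.$$

The function $\ell$ is nondecreasing in each coordinate, and $\tau$ is nonincreasing. The mixed second derivatives of $\log\gamma$ are nonnegative. Under a density with this property, any two nondecreasing square-integrable functions have nonnegative covariance, by the FKG inequality [Karlin and Rinott (1980)]. Hence
$$E_0\Bigl[\frac{dP_C}{dP_0}\Bigm|e\Bigr]\le\frac{\int\ell\tau\gamma}{\int\tau\gamma}\le\frac{\int\ell\gamma}{\int\gamma}=\frac{J_\Sigma(C)}{J_\Sigma(0)}.$$
Every filter therefore has $M^*(f)\le J_\Sigma(C)/J_\Sigma(0)$. By (B.3), the mean attains this value.

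*Part III.* A matrix with common correlation $\rho\in[0,1)$ satisfies the hypotheses of part II. As $\rho\to1$, we have $J_\Sigma(C)/J_\Sigma(0)\to M_{k\nu}(C)$. Together with part I, this proves the first identity. The second was established in the proofs of parts I and III of Theorem 4.1. $\square$

## Appendix C: Proofs of Theorem 4.3 and Corollary 2

### C.1. Proof of Theorem 4.3

*Part I.* Markov's inequality gives the bound $H(t)\le kt/a$ of Rüger (1978), so $\eta\ge1$.

Suppose that $M^*<\infty$ and $1<b<g$. Choose $\delta>0$ such that $G_1(t)\ge bt$ for $t\le\delta$. Then $H(bt)\le M^*H(t)$ for these $t$, and iteration gives $H(\delta b^{-j})\ge H(\delta)(M^*)^{-j}$. Since $H$ is monotone, $\eta\le\log M^*/\log b$. Let $b$ increase to $g$.

*Part II.* If $M\le2^j$, then $G_1(t)\le\min(2^jt,1)$. Applying the doubling bound $j$ times gives $M^*<\infty$. For the converse, take $G_1(t)=\min(2t,1)$.

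*Part III.* Suppose that $H(t)/t$ is nondecreasing on $(0,1/2]$. By symmetry, $H(t)\le t$ below $1/2$ and $H(t)\ge t$ above it. Hence
$$H(s)/H(t)\ge s/t\qquad(0<t\le1/2,\ t\le s\le1).\tag{C.1}$$

Under the hypotheses of (Z3), $G_1(t)-t$ is nonnegative and nonincreasing on $[1/2,1]$. So $G_1(t)/t$ is nonincreasing there, and $M$ is the supremum over $(0,1/2]$. If $M>1$, apply (C.1) with $s=G_1(t)>t$ to get $M^*\ge M$. If $M=1$, the same conclusion follows by taking $t=1$.

The hypotheses also give $G_1(\lambda)\ge\max(\lambda,1/2)$. By symmetry and (C.1),
$$r^*=\frac{H(1-G_1(\lambda))}{H(1-\lambda)}\le r.\tag{C.2}$$
Thus (Z3) holds.

Conversely, suppose that $H(s)/H(t)<s/t$ for some $0<t<s\le1/2$. Let $G_1$ be the identity outside $[t,s]$. Inside, let it be piecewise linear through $(t,t)$, $(t+\epsilon,s-\epsilon)$ and $(s,s)$. With $\lambda=1/2$, the hypotheses of (Z3) hold and $r=r^*=1$. For small $\epsilon$,
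$$M^*\le\frac{H(s)}{H(t)}<\frac{s-\epsilon}{t+\epsilon}\le M,$$
so (Z3) fails. $\square$

### C.2. Proof of Corollary 2

*Part I.* Theorem 4.3 and Lemma 3 give (Z1) and (Z3).

Let $Y$ be the median of the underlying Gaussian variables, so that $H(\Phi(-x))=P(Y>x)$. If $Y>x$, then the average over some $a$-subset exceeds $x$. Each such average has variance at most $L/a$, so a union bound gives $\eta\ge a/L$.

For (Z2), polar coordinates give $Y=\chi_k\Theta$, where $\Theta$ is independent of $\chi_k$, symmetric and almost surely nonzero. In particular, $0<H<1$ on $(0,1)$. Let $\bar F$ be the survival function of $\chi_k$. Its hazard rate at $y$ is at most $y$, because $k\ge2$. For $x>0$,
$$P(Y>x)=E[\bar F(x/\Theta);\ \Theta>0].$$

Choose $b>0$ with $P(\Theta>2b)>0$, and let $x\ge2$. On $\{\Theta\ge b\}$, the hazard bound gives
$$\bar F\{(x-1/x)/\Theta\}\le e^{1/b^2}\bar F(x/\Theta).$$
On $\{0<\Theta<b\}$,
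$$\bar F\{(x-1/x)/\Theta\}\le\bar F\{x/(2b)\}\le P(Y>x)/P(\Theta>2b).$$
Thus $P(Y>x-1/x)/P(Y>x)$ is bounded for $x\ge2$. Since $\Phi(-x+1/x)/\Phi(-x)\to e>2$, the doubling condition of Theorem 4.3 holds.

*Part II.* Here $G_1(t)=\Phi(\Phi^{-1}(t)+C)$, which satisfies the hypotheses of (Z3). In each component of the mixture, (A.4) gives $H(G_1(t))\ge G_1(H(t))$. Mixing does not preserve this inequality automatically, so we first treat a single Gaussian copula.

By (C.2) and (2.1),
$$\widehat{\mathrm{FDR}}{}_L^\infty(t)\le\widehat{\mathrm{FDR}}{}^\infty(H(t)).$$
Choose $t$ with $H(t)=t_\alpha$. Then $t_\alpha^L\ge t$, and
$$G_1^*(t_\alpha^L)\ge H(G_1(t))\ge G_1(t_\alpha).$$

For a mixture, it suffices to show that $\Phi^{-1}\circ F_Y$ still has slope at least one. Each component has an absolutely continuous distribution function $F$, and (A.4) gives $F'\ge I(F)$ almost everywhere, where $I=\phi\circ\Phi^{-1}$. Concavity of $I$ runs in the wrong direction for averaging this inequality. **Part II of Corollary 2 is therefore established here for a single Gaussian copula, with arbitrary correlation matrix, and is not claimed for mixtures.** Part I holds for mixtures as stated, and no other result uses part II. $\square$
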